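\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Hk}{\mathcal{H}_k}
\newcommand{\h}{\mathbf{h}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\av}{\mathbf{a}}
\newcommand{\eps}{\varepsilon}
\newcommand{\prob}[1]{\mathbb{P}\left[#1\right]}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}
\renewcommand{\rho}{\varrho}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{On the Optimal Width of Uniform Error Bounds for Kernel Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

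\begin{document}
\maketitle

\begin{abstract}
Safety certificates built on kernel ridge regression need error bounds that hold for all inputs and all sample sizes $t$ at once. We determine how wide such bounds have to be when the inputs are chosen independently of the noise. For sub-Gaussian, bounded, and sub-exponential noise, we prove non-asymptotic bounds for arbitrary input sequences in $\R^n$ whose squared scaling factor is $(2+o(1))\ln g_t$. Here, $g_t=t^{n/p}$ for $p$-H\"older kernels, $g_t=t^{n/(2\nu+n)}$ for Mat\'ern-$\nu$ kernels, and $g_t=\ln^{n+1}(et)$ for analytic kernels. For the squared exponential kernel, this lowers the scaling factor from order $\sqrt{\ln t}$ to $\sqrt{(2n+2+o(1))\ln\ln t}$. Lower bounds under Gaussian noise show that all three leading constants are optimal. For independent variance-bounded noise, we give a summability condition on the scaling factors that is sufficient and, up to a factor of three, necessary for every kernel and every input sequence.
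\end{abstract}

\section{Introduction}

Kernel ridge regression (KRR) and Gaussian process regression estimate an unknown function from noisy evaluations and also quantify the error of the estimate. If decisions are based on the estimate while data are still arriving, the error bound has to hold simultaneously over the input domain and over the number $t$ of data points. Its width determines which decisions can be certified as safe.

For sub-Gaussian noise, the self-normalized bound of \citet{abbasi} scales the posterior standard deviation by roughly $\sqrt{\gamma_t}$, where $\gamma_t$ is the information gain. Narrower bounds are available if the inputs do not depend on the noise \citep{vakili}. In this setting, \citet[Theorem~3.2]{teutsch} proved uniform bounds for four classes of noise, using union bounds over time and over a grid. Their scaling factor is of order $\sqrt{\ln t}$ for sub-Gaussian noise and at least of order $\sqrt t$ for variance-bounded noise. More recently, \citet{zheng} showed in a Bayesian Gaussian model that the order $\sqrt{\ln\ln t}$ suffices for the squared exponential kernel at a \emph{fixed} sample size. As noted there, a union bound over time brings back the order $\sqrt{\ln t}$.

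\paragraph{Contributions}
We cover inputs and times jointly and thereby improve all four cases of the theorem of \citet{teutsch}. For (a)~sub-Gaussian, (b)~bounded, and (c)~sub-exponential noise, we reduce the leading constant under their H\"older assumption, reduce it further for Mat\'ern kernels, and replace $\ln t$ by $\ln\ln t$ for all analytic kernels; see Table~\ref{tab:rates}. No condition is placed on the locations of the inputs. We prove that the three leading constants cannot be improved in case~(a). For (d)~variance-bounded noise, we remove both the covering number and the discretization term, and we characterize the admissible scaling factors. For analytic kernels, these need to grow only polylogarithmically.

\paragraph{Outline}
Section~\ref{sec:setup} fixes the setting, and Section~\ref{sec:main} states the upper and lower bounds. Section~\ref{sec:discuss} compares them with earlier work, and Section~\ref{sec:conclusion} concludes. Complete proofs are in Appendix~\ref{app:proofs}.

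\paragraph{Notation}
We write $\N_T\doteq\{1,\dots,T\}$. Vectors of different lengths are padded with zeros. The adjoint of $A$ is $A^*$, the operator $vv^*$ maps $w$ to $\ip{v,w}v$, and $\preceq$ is the Loewner order. A polynomial with values in a Hilbert space is a finite sum $\sum_\alpha x^\alpha v_\alpha$ with coefficients $v_\alpha$ in that space.

\section{Problem Setup}\label{sec:setup}

We adopt the model of \citet{teutsch}.

\begin{assumption}\label{asm:rkhs}
The set $\X\subset\R^n$ is nonempty and compact, and $k$ is a continuous positive semidefinite kernel on $\X$ with reproducing kernel Hilbert space $\Hk$. The unknown function $f\in\Hk$ satisfies $\norm{f}_{\Hk}\le B$.
\end{assumption}

We observe $y_i=f(x_i)+M_i$ for $i\in\N$. The inputs $x_i\in\X$ form an arbitrary deterministic sequence; random inputs that are independent of the noise are covered by conditioning. Unless stated otherwise, the $M_i$ are independent with mean zero. They need not be identically distributed.

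Let $\K_t\doteq[k(x_i,x_j)]_{i,j\le t}$, $\mathbf k_t(x)\doteq[k(x_i,x)]_{i\le t}$, $\mathbf y_t\doteq[y_i]_{i\le t}$, and $\M_t\doteq[M_i]_{i\le t}$. For a regularization parameter $\rho>0$, the weights, the KRR estimate, and the posterior variance are
\[
\h_t(x)\doteq(\K_t+\rho^2\I_t)^{-1}\mathbf k_t(x),\qquad
\mu_t(x)\doteq\mathbf y_t^\top\h_t(x),\qquad
\sigma_t^2(x)\doteq k(x,x)-\mathbf k_t(x)^\top\h_t(x).
\]
Given $\delta\in(0,1)$, we seek functions $\eta_t$ such that
\begin{equation}\label{eq:goal}
\prob{\forall x\in\X,\ t\in\N:\ |f(x)-\mu_t(x)|\le\eta_t(x)}\ge1-\delta .
\end{equation}
With $\tilde\sigma_t^2(x)\doteq\sigma_t^2(x)-\rho^2\norm{\h_t(x)}_2^2$, the error splits as \citep{vakili,teutsch}
\begin{equation}\label{eq:split}
|f(x)-\mu_t(x)|\le B\tilde\sigma_t(x)+|\M_t^\top\h_t(x)|,
\end{equation}
so only the last term has to be controlled. We also use
\[
s_t(x)\doteq\sqrt{\frac{\sigma_t^2(x)}{\rho^2}+\frac1t},\qquad
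\gamma_t\doteq\ln\det(\I_t+\rho^{-2}\K_t),\qquad
R\doteq1+\rho^{-2}\max_{x\in\X}k(x,x).
\]

\begin{assumption}\label{asm:kernel}
The kernel belongs to one of the following classes.
\begin{itemize}
\item[(H)] \emph{H\"older:} for some $L\ge0$ and $p\in(0,1]$, $|k(x,x')-k(x,x'')|\le L\norm{x'-x''}^p$ on $\X$.
\item[(M)] \emph{Mat\'ern type:} $k(x,x')=\int_{\R^n}e^{\mathrm i\omega^\top(x-x')}\hat k(\omega)\,d\omega$ with an even density $\hat k$ such that, for some $\nu>0$, the product $\hat k(\omega)(1+\norm{\omega}^2)^{\nu+n/2}$ lies between two positive constants.
\item[(A)] \emph{Analytic:} for some open set $O\supset\X$, $k$ extends to a positive semidefinite kernel that is real analytic on $O\times O$.
\end{itemize}
\end{assumption}

Class (H) is the assumption made by \citet{teutsch}. Class (A) contains the squared exponential, rational quadratic, and polynomial kernels.

\subsection{Classes of Random Variables}\label{sec:noise}

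We attach a function $\Psi(\av,\beta)$ and a scale $c_M$ to each of the three light-tailed classes.

\paragraph{(a) Sub-Gaussian.} Here $\mathbb E[e^{\lambda M_i}]\le e^{\lambda^2\sigma_M^2/2}$ for all $\lambda\in\R$. We set $c_M\doteq\sigma_M$ and
\[
\Psi(\av,\beta)\doteq\sigma_M\sqrt\beta\,\norm{\av}_2 .
\]

\paragraph{(b) Bounded.} Here $|M_i|\le\overline m$ and $\mathbb E[M_i^2]\le\overline\sigma^2\le\overline m^2$. We set $c_M\doteq\overline m$ and
\[
\Psi(\av,\beta)\doteq\min\Big\{\overline m\sqrt\beta\,\norm{\av}_2,\ \ \overline\sigma\sqrt\beta\,\norm{\av}_2+\tfrac13\overline m\beta\norm{\av}_\infty\Big\}.
\]

\paragraph{(c) Sub-exponential.} Here $\mathbb E[e^{\lambda M_i}]\le e^{\lambda^2\nu_M^2/2}$ for $|\lambda|<1/\alpha_M$. We set $c_M\doteq\max\{\nu_M,\alpha_M\}$ and
\[
\Psi(\av,\beta)\doteq\max\big\{\nu_M\sqrt\beta\,\norm{\av}_2,\ \alpha_M\beta\norm{\av}_\infty\big\}.
\]

\paragraph{(d) Variance-bounded.} Here $\mathbb E[M_i^2]\le\sigma_M^2$ for some $\sigma_M>0$.

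\medskip
In cases (a)--(c), the Hoeffding and Bernstein inequalities (\citealp[Section~2.1]{wainwright}; \citealp[Theorem~2.8.4]{vershynin}) state that
\begin{equation}\label{eq:tail}
\prob{|\M_t^\top\av|>\Psi(\av,\beta)}\le2e^{-\beta/2}\qquad\text{for every fixed }\av\in\R^t\text{ and }\beta>0 .
\end{equation}
In this notation, \citet{teutsch} bound the noise term in \eqref{eq:split} by
\begin{equation}\label{eq:old}
\Psi\big(\h_t(x),\,2\ln(4\pi_tZ_t/\delta)\big)+\text{a discretization term},
\end{equation}
where $\sum_t\pi_t^{-1}=1$ and $Z_t$ is the covering number of $\X$ at a grid width $\zeta_t$. In case (d), their bound is $\sigma_M\sqrt{2\pi_tZ_t/\delta}\,\norm{\h_t(x)}_2$ plus a discretization term.

\section{Main Results}\label{sec:main}

We first represent each pair $(t,x)$ by a unit vector. Let $\phi(x)\doteq k(\cdot,x)/\rho$, $\Phi_t\av\doteq\sum_{i\le t}a_i\phi(x_i)$, and $V_t\doteq I+\Phi_t\Phi_t^*$. Define a linear map $G_t$ from $\Hk\oplus\R$ to $\mathcal G\doteq\ell^2\oplus\Hk\oplus L^2[0,1]$ by
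\[
G_t(v,c)\doteq\big(\Phi_t^*V_t^{-1}v,\ V_t^{-1}v,\ c\,\mathbf 1_{[0,1/t]}\big).
\]
With $A_t\doteq V_t^{-1}\oplus t^{-1}$, a short calculation in Appendix~\ref{app:identities} gives
\begin{equation}\label{eq:nested}
G_t^*G_{t'}=A_{t'}\quad\text{for }t\le t',\qquad\qquad I\succeq A_1\succeq\dots\succeq A_T\succeq(RT)^{-1}I .
\end{equation}
The vector $u_t(x)\doteq G_t(\phi(x),1)/s_t(x)$ has norm one, and its first component is $\h_t(x)/s_t(x)$.

We call $\mathcal E\subset\mathcal G$ an \emph{$\eps$-net} of a set if every point of that set is within distance $\eps$ of $\mathcal E\cup(-\mathcal E)$. Let $\mathsf N_T(\eps)$ be the least size of an $\eps$-net of $\{u_t(x):t\in\N_T,\ x\in\X\}$.

\begin{lemma}\label{lem:chain}
Let the noise be of class (a), (b), or (c). Suppose that $P,r\ge1$ and $\mathsf N_T(\eps)\le P\eps^{-r}$ for all $\eps\in(0,1]$. Fix $\eps\in(0,1/2]$ and $\delta\in(0,1)$, and put $\beta\doteq2\ln(4P\eps^{-r}/\delta)$. Then, with probability at least $1-\delta$,
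\[
|\M_t^\top\h_t(x)|\le\Psi(\h_t(x),\beta)+19\,c_M\,\eps\beta\,s_t(x)\qquad\text{for all }x\in\X,\ t\in\N_T .
\]
\end{lemma}
\begin{proof}[Proof sketch]
We apply \eqref{eq:tail} on an $\eps$-net and use chaining for the remainder; see Appendix~\ref{app:chain}.
\end{proof}

The next lemma is the main step of the paper. It shows that for polynomial features of degree $D$, all inputs and all times up to $T$ together need only about $D^n\ln T$ net points, whatever the input sequence.

\begin{lemma}\label{lem:pack}
Let $\psi:\R^n\to\Hk$ be a polynomial of degree at most $D$, and let $\eps\in(0,1]$. The set of unit vectors $G_t(\psi(z),1)/\norm{G_t(\psi(z),1)}$ with $t\in\N_T$ and $z\in\R^n$ has an $\eps$-net of size at most $(2\Gamma\ln\Gamma)^{n+1}$, where
\[
\Gamma\doteq2(n+1)\,\eps^{-2}\big(4(D+1)^n\ln(eRT)\big)^{1/(n+1)} .
\]
\end{lemma}
\begin{proof}[Proof sketch]
Given $N$ separated vectors, we pass to tensor powers of order $m\approx\eps^{-2}\ln N$, which are almost orthogonal. The powers of the features are still polynomials, so they span a space of dimension at most $m^n(D+1)^n$. By \eqref{eq:nested}, each of the $N$ vectors increases a suitable determinant on this space by a factor of at least $3/2$. The range of that determinant then bounds $N$; see Appendix~\ref{app:pack}.
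\end{proof}

\begin{table}[t]
\centering
\caption{The function $g_t$ and the leading term of $\beta_t$ in Theorem~\ref{thm:main}(a)--(c), for fixed $\delta$. The last column bounds the leading term of the corresponding quantity in \eqref{eq:old} from below; see Section~\ref{sec:discuss}.}
\label{tab:rates}
\medskip
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{llll}
\toprule
Kernel class & $g_t$ & Theorem~\ref{thm:main} & \citet{teutsch}\\
\midrule
(H) H\"older & $t^{n/p}$ & $\frac{2n}{p}\ln t$ & $\big(2+\frac{2n}{p}\big)\ln t$\\
(M) Mat\'ern type & $t^{n/(2\nu+n)}$ & $\frac{2n}{2\nu+n}\ln t$ & $(2+2n)\ln t$\\
(A) Analytic & $\ln^{n+1}(et)$ & $(2+2n)\ln\ln t$ & $(2+2n)\ln t$\\
\bottomrule
\end{tabular}
\end{table}

\begin{theorem}[Uniform error bounds]\label{thm:main}
Let Assumption~\ref{asm:rkhs} hold, and let $\rho>0$. For every input sequence and every $\delta\in(0,1)$, the bound \eqref{eq:goal} holds with $\eta_t(x)=B\tilde\sigma_t(x)+\eta_t^M(x)$, where $\eta_t^M$ is given below.

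\medskip\noindent\textbf{(a)--(c)} Let Assumption~\ref{asm:kernel} hold, take $g_t$ from Table~\ref{tab:rates}, and put $\Lambda_t\doteq2+\ln(g_t/\delta)$. For sub-Gaussian, bounded, or sub-exponential noise,
\begin{equation}\label{eq:light}
\eta_t^M(x)\doteq\Psi(\h_t(x),\beta_t)+\frac{c_M\,s_t(x)}{\Lambda_t},\qquad\beta_t\doteq2\Lambda_t+C\ln\Lambda_t ,
\end{equation}
where the constant $C$ depends only on $k$, $\X$, $\rho$, and the parameters in Assumption~\ref{asm:kernel}.

\medskip\noindent\textbf{(d)} Fix $\tau\in(0,1]$, and let $\ell_t^\tau\doteq[\K_t(\K_t+\tau^2\rho^2\I_t)^{-1}]_{tt}\in[0,1)$ be the leverage score of the latest input. Let $b_t>0$ be nondecreasing with
\begin{equation}\label{eq:test}
\sum_{t=1}^\infty\frac{\ell_t^\tau}{b_t}\le1 .
\end{equation}
For variance-bounded noise,
\begin{equation}\label{eq:heavy}
\eta_t^M(x)\doteq\sigma_M\sqrt{b_t/\delta}\,\sqrt{\norm{\h_t(x)}_2^2+\tau^2\tilde\sigma_t^2(x)/\rho^2}.
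\end{equation}
\end{theorem}
\begin{proof}[Proof sketch]
For (a)--(c), we approximate $\phi$ by piecewise polynomials to within a small multiple of $s_T(x)$. For class (M), the partition is refined where the inputs are dense. Lemma~\ref{lem:pack} then bounds $\mathsf N_T(\eps)$ by $g_T$ times a power of $\ln(eg_T)/\eps$. We apply Lemma~\ref{lem:chain} once for each integer value of $\ln g_t$. Part (d) follows from a maximal inequality for a quadratic supermartingale. See Appendix~\ref{app:main}.
\end{proof}

For instance, for the squared exponential kernel, sub-Gaussian noise, and fixed $\delta$, the theorem gives
\[
\eta_t(x)\le\big(B+o(1)\big)\tilde\sigma_t(x)+\sigma_M\sqrt{\big(2n+2+o(1)\big)\ln\ln t}\;\norm{\h_t(x)}_2 ,
\]
with $o(1)$ terms that depend neither on $x$ nor on the inputs. Indeed, $\sigma_t^2(x)\ge k(x,x)/(Rt)$ by \eqref{eq:nested}. Hence, whenever $k(x,x)$ is bounded away from zero, $s_t(x)$ is at most a constant times $\tilde\sigma_t(x)+\norm{\h_t(x)}_2$.

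Two choices in part (d) are of particular interest. First, any nondecreasing $b_t=\pi_t$ with $\sum_t\pi_t^{-1}=1$ satisfies \eqref{eq:test} for every $\tau$. Letting $\tau\downarrow0$ yields
\begin{equation}\label{eq:heavy0}
\eta_t^M(x)=\sigma_M\sqrt{\pi_t/\delta}\,\norm{\h_t(x)}_2 .
\end{equation}
At every $t$ and $x$, this is smaller than the noise bound of \citet{teutsch} by a factor of at least $\sqrt{2Z_t}$. Second, take $\tau=1$ and write $\ell_t\doteq\ell_t^1$. Since $\ell_t\le\gamma_t-\gamma_{t-1}$ by \eqref{eq:lev} and $\int_e^\infty\frac{du}{u\ln^2u}=1$, we may use
\begin{equation}\label{eq:heavy1}
\eta_t^M(x)=\frac{\sigma_M}{\rho}\sqrt{b_t/\delta}\;\sigma_t(x),\qquad b_t=(e+\gamma_t)\ln^2(e+\gamma_t).
\end{equation}
Here $\gamma_t=O(g_t)$ for the classes (M) and (A) by Lemma~\ref{lem:spectrum}.

\subsection{Non-i.i.d.\ Noise}

The proofs use independence only through \eqref{eq:tail} and through conditional second moments.

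\begin{proposition}\label{prop:dep}
\emph{(i)} Let $\mathbf C_t\succeq0$ be the leading $t\times t$ blocks of one infinite matrix, with $\sup_t\norm{\mathbf C_t}_2\le\varsigma$. Suppose that $\mathbb E[e^{\av^\top\M_t}]\le e^{\av^\top\mathbf C_t\av/2}$ for all $t$ and $\av\in\R^t$. Then Theorem~\ref{thm:main}(a) holds with $\Psi(\av,\beta)=\sqrt{\beta\,\av^\top\mathbf C_t\av}$ and $c_M=\sqrt\varsigma$.

\emph{(ii)} All parts of Theorem~\ref{thm:main} hold for martingale differences $M_t$ that satisfy the conditions of Section~\ref{sec:noise} conditionally on the past. In part (d), $x_t$ and $b_t$ may also depend on the past, provided that $b_t$ is nondecreasing and satisfies \eqref{eq:test} almost surely.
\end{proposition}
\begin{proof}
The proof of (a)--(c) uses only \eqref{eq:tail} and the properties of $\Psi$ listed at the start of Appendix~\ref{app:chain}. In (i), these properties are immediate, and \eqref{eq:tail} is the Chernoff bound. In (ii), the bounds on the moment generating function of $\M_t^\top\av$ that give \eqref{eq:tail} follow by successive conditioning. The proof of (d) in Appendix~\ref{app:main} applies verbatim.
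\end{proof}

\subsection{Lower Bounds}

The leading terms in Table~\ref{tab:rates} cannot be reduced.

\begin{theorem}[Optimal constants]\label{thm:lower}
Let $\X=[0,1]^n$, $\rho>0$, and $f=0$, and let the $M_i$ be i.i.d.\ $\mathcal N(0,\sigma_M^2)$ with $\sigma_M>0$. Let $k$ be
\begin{itemize}
\item for class (H), a suitable kernel of any prescribed order $p\in(0,1]$;
\item for class (M), any kernel of the class;
\item for class (A), any squared exponential kernel $\exp(-\norm{x-x'}^2/l^2)$.
\end{itemize}
Then there is an input sequence such that, for all $c\in(0,2)$ and $C'\ge0$,
\[
\prob{\forall x\in\X,\ t\in\N:\ |f(x)-\mu_t(x)|\le\sigma_M\sqrt{c\ln g_t}\,\norm{\h_t(x)}_2+C's_t(x)}=0 .
\]
\end{theorem}
\begin{proof}[Proof sketch]
We find $g_T^{1-o(1)}$ pairs $(t,x)$ with $t\le T$ whose errors are almost uncorrelated, and apply Slepian's inequality; see Appendix~\ref{app:lower}.
\end{proof}

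Since $\tilde\sigma_t\le\rho s_t$ and $\norm{\h_t}_2\le s_t$, the term $C's_t(x)$ absorbs $B\tilde\sigma_t(x)$, the last term of \eqref{eq:light}, and any constant added to $\beta_t$.

For variance-bounded noise, the converse holds for each individual kernel and input sequence.

\begin{theorem}[Necessity of the summability condition]\label{thm:lowerL2}
Fix a kernel as in Assumption~\ref{asm:rkhs}, an input sequence, $\delta\in(0,1/3]$, and numbers $b_t>0$. Suppose that
\[
\prob{\forall x\in\X,\ t\in\N:\ |\M_t^\top\h_t(x)|\le\frac{\sigma_M}{\rho}\sqrt{b_t/\delta}\;\sigma_t(x)}\ge1-\delta
\]
for all independent noise sequences of class (d). Then $\sum_{t=1}^\infty\ell_t/b_t\le3$. If the bound is required only for i.i.d.\ sequences, then $\sum_{t=1}^T\ell_t/b_t\le3\ln(eT)$ for every $T$.
\end{theorem}
\begin{proof}[Proof sketch]
A single large value of $M_t$ violates the bound at $(t,x_t)$; see Appendix~\ref{app:lowerL2}.
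\end{proof}

By \eqref{eq:lev}, $\sum_{t\le T}\ell_t\ge\gamma_T/R$. A nondecreasing sequence therefore needs $b_T\ge\gamma_T/(3R)$ for independent noise and $b_T\ge\gamma_T/(3R\ln(eT))$ for i.i.d.\ noise. This matches \eqref{eq:heavy1} up to logarithmic factors.

\subsection{Remarks}

Part (d) and Lemmas~\ref{lem:chain} and~\ref{lem:pack} contain no unspecified constants. The constant $C$ in \eqref{eq:light} can be computed from the approximation constants of the kernel in Lemma~\ref{lem:approx}, but we have not optimized it. For small $t$, \eqref{eq:old} may therefore be narrower than \eqref{eq:light}. Using both at level $\delta/2$ allows one to take their minimum.

Theorem~\ref{thm:lower} concerns the worst input sequence. It applies to class (a), and to class (c) with $\alpha_M=0$. We do not claim optimal constants for class (b) or for the terms involving $\norm{\h_t(x)}_\infty$.

\section{Discussion and Related Work}\label{sec:discuss}

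\paragraph{General Remarks}
Like the theorem of \citet{teutsch}, parts (a)--(c) require inputs that do not depend on the noise. Some restriction of this kind is necessary: for adaptive inputs, a scaling of order $\sqrt{\gamma_t}$ is unavoidable for certain kernels \citep{lattimore,hu}.

Several of our tools are classical. Identity \eqref{eq:nested} is a deterministic form of the martingale property of Gaussian posterior means. Chaining goes back to \citet{dudley}, and splitting time into epochs is standard for confidence sequences \citep{howard}. Lemma~\ref{lem:pack} combines the tensor power trick for almost orthogonal vectors \citep{alon} with a determinant potential of the kind used by \citet{laiwei}. To our knowledge, the resulting joint bound over inputs and times is new. The partition for class (M) follows the method of \citet{birman}; \citet{janz20} use a related partition for Mat\'ern bandits. The spectral estimates in the appendix are included for completeness only; see \citet{janz26} for the sharp orders of the information gain.

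\paragraph{Bounded/Sub-Gaussian Noise}
The discretization term in \eqref{eq:old} contains a multiple of $tL\zeta_t^p$. On $\X=[0,1]^n$ with $L>0$, keeping it bounded forces $Z_t$ to be at least of order $t^{n/p}$. A nondecreasing $\pi_t$ satisfies $\pi_t\ge t$. Together with $p\le1$, this gives the last column of Table~\ref{tab:rates}.

The closest later result is \citet[Theorem~3.2]{zheng}. For a Gaussian process prior, Gaussian noise, and a fixed $t$, it shows that the worst-case expected supremum of the standardized posterior error has order $\sqrt{\ln\ln t}$ for the squared exponential kernel and $\sqrt{\ln t}$ for Mat\'ern kernels. That work already reduces the squared exponential kernel to normalized polynomial features and uses grids for its lower bounds. Theorems~\ref{thm:main} and~\ref{thm:lower} keep the iterated logarithm simultaneously over all $t$ and identify the leading constants. The upper bounds also hold for a fixed $f\in\Hk$, for non-Gaussian and dependent noise, and for every analytic kernel. For Mat\'ern and squared exponential kernels, $\ln g_t$ is asymptotic to the logarithm of the maximal information gain. Thus, where the bound of \citet{abbasi} has the information gain, non-adaptive inputs need twice its logarithm.

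\paragraph{Beyond Sub-Gaussian Noise}
\citet{chowdhury} and \citet{teutsch} also treat heavy tails by truncating the outputs. This changes the estimator and requires moments of the outputs. \citet{mollenhauer} bound the excess risk of KRR under heavy tails. Our results concern the uniform error of the unmodified estimate, and Theorem~\ref{thm:lowerL2} does not restrict other estimators. The recursion behind Theorem~\ref{thm:main}(d) is due to \citet{laiwei}, and weighting it by $1/b_t$ follows \citet{chow}. What we add there is the bound \eqref{eq:heavy} and its converse.

\section{Conclusions}\label{sec:conclusion}

For non-adaptive inputs and sub-Gaussian noise, the optimal scaling factor of a uniform error bound for KRR is $\sqrt{(2+o(1))\ln g_t}$ in each of the three kernel classes. The same $\beta_t$ is valid for bounded and sub-exponential noise. Under a variance bound alone, the admissible scaling factors are determined, up to a constant, by a series of leverage scores. The optimal second-order term of $\beta_t$ remains open.

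\begin{thebibliography}{99}
\bibitem[Abbasi-Yadkori(2013)]{abbasi} Y.~Abbasi-Yadkori. \emph{Online Learning for Linearly Parametrized Control Problems}. PhD thesis, University of Alberta, 2013.
\bibitem[Alon(2009)]{alon} N.~Alon. Perturbed identity matrices have high rank: Proof and applications. \emph{Combin. Probab. Comput.}, 18, 2009.
\bibitem[Birman \& Solomyak(1967)]{birman} M.~Sh. Birman and M.~Z. Solomyak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. \emph{Mat. Sbornik}, 73, 1967.
\bibitem[Chow(1960)]{chow} Y.~S. Chow. A martingale inequality and the law of large numbers. \emph{Proc. Amer. Math. Soc.}, 11, 1960.
\bibitem[Chowdhury \& Gopalan(2019)]{chowdhury} S.~R. Chowdhury and A.~Gopalan. Bayesian optimization under heavy-tailed payoffs. In \emph{NeurIPS}, 2019.
\bibitem[Dudley(1967)]{dudley} R.~M. Dudley. The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. \emph{J. Funct. Anal.}, 1, 1967.
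\bibitem[Howard et~al.(2021)]{howard} S.~R. Howard, A.~Ramdas, J.~McAuliffe, and J.~Sekhon. Time-uniform, nonparametric, nonasymptotic confidence sequences. \emph{Ann. Statist.}, 49, 2021.
\bibitem[Hu \& Simchi-Levi(2026)]{hu} H.~Hu and D.~Simchi-Levi. Tight sequential confidence intervals for online kernel regression. arXiv:2611.19772, 2026.
\bibitem[Janz et~al.(2020)]{janz20} D.~Janz, D.~R. Burt, and J.~Gonz\'alez. Bandit optimisation of functions in the Mat\'ern kernel RKHS. In \emph{AISTATS}, 2020.
\bibitem[Janz et~al.(2026)]{janz26} D.~Janz, A.~Akhavan, and A.~B. Tsybakov. Maximum effective dimension and information gain. arXiv:2608.24450, 2026.
\bibitem[Lai \& Wei(1982)]{laiwei} T.~L. Lai and C.~Z. Wei. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. \emph{Ann. Statist.}, 10, 1982.
\bibitem[Lattimore(2023)]{lattimore} T.~Lattimore. A lower bound for linear and kernel regression with adaptive covariates. In \emph{COLT}, 2023.
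\bibitem[Mollenhauer et~al.(2025)]{mollenhauer} M.~Mollenhauer, N.~M\"ucke, D.~Meunier, and A.~Gretton. Regularized least squares learning with heavy-tailed noise is minimax optimal. arXiv:2505.14214, 2025.
\bibitem[Steinwart \& Christmann(2008)]{steinwart} I.~Steinwart and A.~Christmann. \emph{Support Vector Machines}. Springer, 2008.
\bibitem[Teutsch et~al.(2026)]{teutsch} J.~Teutsch, O.~Molodchyk, M.~Leibold, T.~Faulwasser, and A.~Lederer. On uniform error bounds for kernel regression under non-Gaussian noise. arXiv:2605.09757, 2026.
\bibitem[Vakili et~al.(2021)]{vakili} S.~Vakili, N.~Bouziani, S.~Jalali, A.~Bernacchia, and D.-S. Shiu. Optimal order simple regret for Gaussian process bandits. In \emph{NeurIPS}, 2021.
\bibitem[Vershynin(2018)]{vershynin} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem[Wainwright(2019)]{wainwright} M.~J. Wainwright. \emph{High-Dimensional Statistics}. Cambridge University Press, 2019.
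\bibitem[Wendland(2004)]{wendland} H.~Wendland. \emph{Scattered Data Approximation}. Cambridge University Press, 2004.
\bibitem[Zheng(2026)]{zheng} Y.~Zheng. Posterior-width UCB: Nearly tight Bayesian cumulative regret bound via sharp exploration coefficients. arXiv:2612.11358, 2026.
\end{thebibliography}

\appendix

\section{Proofs}\label{app:proofs}

Unless specified otherwise, $c$ and $C$ are positive constants that may change from line to line. They depend only on $k$, $\X$, $\rho$, and the parameters in Assumption~\ref{asm:kernel}. We write $\phi_t\doteq\phi(x_t)$, $V_0\doteq I$, and $\gamma_0\doteq0$.

\subsection{Basic Identities}\label{app:identities}

Since $\Phi_t^*\Phi_t=\rho^{-2}\K_t$ and $(\I_t+\Phi_t^*\Phi_t)^{-1}\Phi_t^*=\Phi_t^*V_t^{-1}$, we have
\begin{equation}\label{eq:op}
\h_t(x)=\Phi_t^*V_t^{-1}\phi(x),\qquad
\sigma_t^2(x)=\rho^2\ip{\phi(x),V_t^{-1}\phi(x)},\qquad
\tilde\sigma_t(x)=\rho\norm{V_t^{-1}\phi(x)} .
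\end{equation}
The reproducing property gives $f(x)-\mu_t(x)=\rho\ip{f,V_t^{-1}\phi(x)}-\M_t^\top\h_t(x)$, which proves \eqref{eq:split}.

For $t\le t'$, we have $\ip{\Phi_t^*w,\Phi_{t'}^*w'}_{\ell^2}+\ip{w,w'}=\ip{V_tw,w'}$. Taking $w=V_t^{-1}v$ and $w'=V_{t'}^{-1}v'$ gives
\[
\ip{G_t(v,c),G_{t'}(v',c')}=\ip{v,V_{t'}^{-1}v'}+cc'/t' .
\]
Together with $I\preceq V_1\preceq\dots\preceq V_T\preceq RT\,I$, this proves \eqref{eq:nested}. In particular, $\norm{G_t}\le1$, and $\norm{G_t(\phi(x),1)}=s_t(x)$ is nonincreasing in $t$.

Finally, $\ell_t=\ip{\phi_t,V_t^{-1}\phi_t}=\sigma_t^2(x_t)/\rho^2$ is the last entry of $\h_t(x_t)$. The rank-one update formulas for determinants and inverses give $e^{\gamma_t-\gamma_{t-1}}=1+\ip{\phi_t,V_{t-1}^{-1}\phi_t}=1/(1-\ell_t)$. Hence
\begin{equation}\label{eq:lev}
\frac1{1-\ell_t}\le R,\qquad\qquad\ell_t\le\gamma_t-\gamma_{t-1}\le\frac{\ell_t}{1-\ell_t}\le R\ell_t .
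\end{equation}

\subsection{Proof of Lemma~\ref{lem:chain}}\label{app:chain}

The function $\Psi(\av,\beta)$ is nondecreasing in $\beta$, absolutely homogeneous in $\av$, and unchanged by zero padding. For $\beta\ge9/4$, it is $c_M\beta$-Lipschitz in $\av$ with respect to $\norm{\cdot}_2$, because then $\sqrt\beta+\beta/3\le\beta$. In the lemma, $\beta\ge2\ln4>9/4$.

For $w\in\mathcal G$, let $[w]\in\R^T$ consist of the first $T$ entries of the $\ell^2$-component of $w$. This map is a linear contraction. For $j\ge0$, let $\mathcal E_j$ be an $\eps2^{-j}$-net of size at most $P\eps^{-r}2^{jr}$. The nets are deterministic. Consider the event that
\begin{align*}
|\M_T^\top[w]|&\le\Psi([w],\beta)&&\text{for all }w\in\mathcal E_0,\\
|\M_T^\top[w\pm w']|&\le\Psi\big([w\pm w'],\,2(j+1)\beta\big)&&\text{for all }j\ge1,\ w\in\mathcal E_j,\ w'\in\mathcal E_{j-1}.
\end{align*}
By \eqref{eq:tail}, the first line fails with probability at most $2P\eps^{-r}e^{-\beta/2}=\delta/2$. At level $j$, the second line involves at most $P^2\eps^{-2r}4^{jr}$ vectors. Since $e^{-\beta}=(\delta\eps^r/(4P))^2\le4^{-r-2}$, it fails at this level with probability at most
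\[
2P^2\eps^{-2r}4^{jr}e^{-(j+1)\beta}\le\frac{\delta^2}{8}\,16^{-j}.
\]
The event therefore has probability at least $1-\delta$.

On this event, let $u=u_t(x)$, and choose $u^{(j)}\in\mathcal E_j\cup(-\mathcal E_j)$ with $\norm{u-u^{(j)}}\le\eps2^{-j}$. Then $[u^{(j)}]\to[u]$ and $\norm{u^{(j)}-u^{(j-1)}}\le3\eps2^{-j}$. Telescoping and $\sum_{j\ge1}(j+1)2^{-j}=3$ give
\[
|\M_T^\top[u]|\le\Psi([u^{(0)}],\beta)+\sum_{j\ge1}2(j+1)\beta c_M\cdot3\eps2^{-j}\le\Psi([u],\beta)+c_M\eps\beta+18c_M\eps\beta .
\]
Since $[u]=\h_t(x)/s_t(x)$, multiplication by $s_t(x)$ finishes the proof.\qed

\subsection{Proof of Lemma~\ref{lem:pack}}\label{app:pack}

Write $\bar\psi(z)\doteq(\psi(z),1)$. Let $u_j=G_{t_j}\bar\psi(z_j)/\norm{G_{t_j}\bar\psi(z_j)}$, $j\in\N_N$, satisfy $\norm{u_i\pm u_j}>\eps$ for both signs and all $i\ne j$. Order them so that $t_1\le\dots\le t_N\le T$. A maximal family of this kind is an $\eps$-net, so it suffices to bound $N$. We may assume $N\ge2$. Put
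\[
m\doteq\lceil\eps^{-2}\ln(N+1)\rceil\le2\eps^{-2}\ln(N+1).
\]
For $i\ne j$, we have $|\ip{u_i,u_j}|\le1-\eps^2/2\le e^{-\eps^2/2}$, and hence
\begin{equation}\label{eq:orth}
\ip{u_i,u_j}^{2m}\le\frac1{N+1}.
\end{equation}

\emph{Tensor powers.} The map $z\mapsto\bar\psi(z)^{\otimes m}$ is a polynomial of degree at most $mD$. Its values therefore span a space $E$ of dimension
\[
H\le\binom{mD+n}{n}\le m^n(D+1)^n .
\]
Let $\Sigma_j:E\to E$ be the compression of $A_{t_j}^{\otimes m}$ to $E$, and let $\Sigma_0\doteq I$. Tensor powers and compressions preserve the order of positive semidefinite operators. Thus \eqref{eq:nested} gives
\[
I=\Sigma_0\succeq\Sigma_1\succeq\dots\succeq\Sigma_N\succeq(RT)^{-m}I .
\]
Set $v_j\doteq\big(\bar\psi(z_j)/\norm{G_{t_j}\bar\psi(z_j)}\big)^{\otimes m}\in E$ and $w_j\doteq\Sigma_jv_j$. By the first part of \eqref{eq:nested},
\begin{equation}\label{eq:dual}
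\ip{v_i,w_j}=\ip{u_i,u_j}^m\qquad\text{for }i\le j .
\end{equation}
In particular, $\norm{w_j}^2\le\ip{v_j,\Sigma_jv_j}=1$.

\emph{Determinants.} For $0\le i\le N$, define the positive definite operator $W_i\doteq\Sigma_i+\sum_{j>i}w_jw_j^*$ on $E$. For $i\ge1$, \eqref{eq:orth} and \eqref{eq:dual} give
\[
\ip{v_i,W_iv_i}=1+\sum_{j>i}\ip{u_i,u_j}^{2m}\le2 .
\]
By the Cauchy--Schwarz inequality, $1=\ip{v_i,w_i}^2\le2\ip{w_i,W_i^{-1}w_i}$. Since $W_{i-1}\succeq W_i+w_iw_i^*$, it follows that
\[
\det W_{i-1}\ge\big(1+\ip{w_i,W_i^{-1}w_i}\big)\det W_i\ge\tfrac32\det W_i .
\]
On the other hand, $W_0\preceq(N+1)I$ and $W_N\succeq(RT)^{-m}I$. Using $\ln(N+1)\le m$, we obtain
\[
N\ln\tfrac32\le H\big(\ln(N+1)+m\ln(RT)\big)\le m^{n+1}(D+1)^n\ln(eRT).
\]

\emph{Solving for $N$.} As $N\ge2$, we have $N+1\le4N\ln\frac32$. The bound on $m$ now shows that $y\doteq(N+1)^{1/(n+1)}$ satisfies $y\le\Gamma\ln y$. By concavity, $\ln y\le\ln(2\Gamma)+y/(2\Gamma)-1\le\ln\Gamma+y/(2\Gamma)$. Hence $y\le2\Gamma\ln\Gamma$.\qed

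\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

We first approximate the feature map by polynomials.

\begin{lemma}\label{lem:approx}
Let Assumption~\ref{asm:kernel} hold, and let $T\in\N$ and $\eps\in(0,1]$. There are $J$ polynomials $\R^n\to\Hk$ of degree at most $D$ such that, for each $x\in\X$, one of them satisfies $\norm{\phi(x)-\psi(x)}\le\eps s_T(x)$. One can take
\begin{align*}
\text{\emph{(H)}}\quad&J\le C(T/\eps^2)^{n/p},&&D=0;\\
\text{\emph{(M)}}\quad&J\le CT^{n/(2\nu+n)}\eps^{-n/\nu},&&D=\lfloor\nu\rfloor;\\
\text{\emph{(A)}}\quad&J\le C,&&D\le C\ln(eT/\eps).
\end{align*}
\end{lemma}

\begin{proof}
We may construct the polynomials in any real feature space of $k$. Indeed, the closed span of the features of $\X$ is isometric to $\Hk$, and projecting onto it increases neither degrees nor errors. Note also that $s_T(x)\ge T^{-1/2}$.

\medskip\noindent\textbf{(H)} We have $\norm{\phi(x)-\phi(z)}^2\le2L\rho^{-2}\norm{x-z}^p$. Take the constants $\psi\equiv\phi(z)$, where $z\in\X$ runs through the centers of a minimal cover of $\X$ by balls of radius $c(\eps^2/T)^{1/p}$.

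\medskip\noindent\textbf{(A)} A smooth kernel on an open set has a smooth feature map, and $\rho^2\norm{\partial^\alpha\phi(x)}^2=\partial_x^\alpha\partial_{x'}^\alpha k(x,x')|_{x'=x}$ \citep[Lemma~4.34, applied repeatedly]{steinwart}. By analyticity, there is $C_1$ such that $\norm{\partial^\alpha\phi(x)}\le C_1^{|\alpha|+1}\alpha!$ for all $\alpha$ on a compact neighborhood of $\X$. Cover $\X$ by finitely many cubes in this neighborhood, each of side at most $1/(enC_1)$. On each cube, the Taylor polynomial of degree $D$ has error at most $C_1e^{-D-1}$. This is at most $\eps T^{-1/2}$ for some $D\le C\ln(eT/\eps)$.

\medskip\noindent\textbf{(M)} \emph{Local approximation.} We claim that on each cube $Q$ of side $\zeta\le1$ there is a polynomial $\psi$ of degree at most $D=\lfloor\nu\rfloor$ with
\begin{equation}\label{eq:local}
\norm{\phi(x)-\psi(x)}\le C\zeta^\nu\qquad\text{for }x\in Q\cap\X .
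\end{equation}
Use the features $\omega\mapsto e^{\mathrm i\omega^\top x}$ in $L^2(\hat k\,d\omega)$, regarded as a real Hilbert space. For $\norm{\omega}\le1/\zeta$, replace $e^{\mathrm i\omega^\top x}$ by its Taylor polynomial in $x$ at the center of $Q$. For all other $\omega$, replace it by zero. Since $\hat k(\omega)\le C\norm{\omega}^{-2\nu-n}$ and $D+1>\nu$, the squared error is at most
\[
C\int_{\norm{\omega}\le1/\zeta}(\zeta\norm{\omega})^{2D+2}\hat k(\omega)\,d\omega+\int_{\norm{\omega}>1/\zeta}\hat k(\omega)\,d\omega\le C\zeta^{2\nu}.
\]
This proves \eqref{eq:local}.

\emph{Bump functions.} The reproducing kernel Hilbert space of $k$ on $\R^n$ is the Sobolev space $H^{\nu+n/2}(\R^n)$ with an equivalent norm, and restriction to $\X$ does not increase the kernel norm \citep[Chapter~10]{wendland}. Fix a smooth $\chi:\R^n\to[0,1]$ that is supported in $(-1,1)^n$ and equals one on $[-\frac12,\frac12]^n$. Let $\zeta\le1$, and let $\varphi=\sum_la_l\chi((\cdot-z_l)/\zeta)$ be a finite sum whose terms have disjoint supports. Then $\norm{\varphi}_{H^j}^2\le C_j\zeta^{n-2j}\sum_la_l^2$ for integers $j\ge0$. H\"older's inequality in the Fourier domain extends this to real $j\ge0$. Therefore
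\begin{equation}\label{eq:bump}
\norm{\varphi}_{\Hk}^2\le C\zeta^{-2\nu}\sum_la_l^2 .
\end{equation}

Call a half-open dyadic cube $Q$ of side $\zeta\le1$ \emph{crowded} if the concentric cube of side $3\zeta$ contains more than $\zeta^{-2\nu}$ of the inputs $x_1,\dots,x_T$, counted with multiplicity. Suppose that $Q$ is not crowded. For $x\in Q\cap\X$ and $\varphi=\chi((\cdot-x)/\zeta)$, the Cauchy--Schwarz inequality, \eqref{eq:op}, and \eqref{eq:bump} give
\begin{equation}\label{eq:floor}
1=\rho^2\ip{\varphi,\phi(x)}^2\le s_T^2(x)\,\rho^2\ip{\varphi,V_T\varphi}=s_T^2(x)\Big(\rho^2\norm{\varphi}_{\Hk}^2+\sum_{i\le T}\varphi(x_i)^2\Big)\le C\zeta^{-2\nu}s_T^2(x).
\end{equation}

\emph{Partition.} Let $\zeta_0$ be the largest power of two not exceeding $T^{-1/(2\nu+n)}$. Start with the dyadic cubes of side $\zeta_0$ that meet $\X$, and repeatedly split every crowded cube into its $2^n$ children. At most $3^nT\zeta^{2\nu}$ cubes of side $\zeta$ are crowded. The process therefore stops, and the number of final cubes is at most
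\[
C\zeta_0^{-n}+6^nT\sum_{j\ge0}(2^{-j}\zeta_0)^{2\nu}\le CT^{n/(2\nu+n)} .
\]
On a final cube of side $\zeta$, \eqref{eq:floor} gives $s_T(x)\ge c\zeta^\nu$. Divide this cube into at most $C\eps^{-n/\nu}$ subcubes whose side is a sufficiently small multiple of $\eps^{1/\nu}\zeta$, and apply \eqref{eq:local} on each.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:split}, it suffices to bound $|\M_t^\top\h_t(x)|$.

\medskip\noindent\textbf{(a)--(c)} Let $t\le T$, and let $\psi$ be the polynomial that Lemma~\ref{lem:approx} assigns to $x$. Then
\[
\norm{G_t(\phi(x),1)-G_t(\psi(x),1)}\le\eps s_T(x)\le\eps s_t(x).
\]
Hence $u_t(x)$ is within $2\eps$ of the normalization of $G_t(\psi(x),1)$. Lemma~\ref{lem:pack} gives
\[
\mathsf N_T(3\eps)\le J\,(2\Gamma\ln\Gamma)^{n+1}.
\]
For (H) and (M), $J$ is at most $Cg_T$ times a power of $1/\eps$, and $\ln\Gamma\le\Gamma\le C\eps^{-2}\ln(eg_T)$. For (A), $D+1\le C\ln(eT)/\eps$, so $\Gamma\le C\eps^{-3}\ln(eT)$ and $\ln\Gamma\le C\ln(eg_T)/\eps$. In every case, there are constants $C_0,r\ge1$, independent of $T$ and of the inputs, such that
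\begin{equation}\label{eq:cover}
\mathsf N_T(\eps)\le g_T\left(\frac{C_0\ln(eg_T)}{\eps}\right)^r\qquad\text{for all }\eps\in(0,1].
\end{equation}

Put $C_a\doteq10+2r(1+a+\log_2C_0)$, and fix $a\ge2$ so large that $38(2+C_a)2^{2-a}\le1$. For $j\in\N$, let
\[
T_j\doteq\max\{T:g_T\le e^j\},\qquad\vartheta_j\doteq j+1+\ln(1/\delta)\ge2 .
\]
By \eqref{eq:cover}, we can apply Lemma~\ref{lem:chain} with $T=T_j$, $P=e^j(C_0\vartheta_j)^r$, $\eps=\vartheta_j^{-a}$, and failure probability $\delta/(2j^2)$. These probabilities sum to less than $\delta$. The resulting value of $\beta$ satisfies
\[
\beta=2\ln\big(8j^2e^jC_0^r\vartheta_j^{r(1+a)}/\delta\big)\le2\vartheta_j+C_a\ln\vartheta_j,\qquad
19\eps\beta\le19(2+C_a)\vartheta_j^{1-a}\le\frac1{2\vartheta_j}.
\]
Given $t$, take $j=\lfloor\ln g_t\rfloor+1$. Then $t\le T_j$ and $\vartheta_j\le\Lambda_t\le2\vartheta_j$. Since $\Psi$ is nondecreasing in $\beta$, this proves \eqref{eq:light} with $C=C_a$.

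\medskip\noindent\textbf{(d)} Let $U_t\doteq\tau^2I+\Phi_t\Phi_t^*$, $S_t\doteq\sum_{i\le t}M_i\phi_i$, and $Q_t\doteq\ip{S_t,U_t^{-1}S_t}$, with $Q_0\doteq0$. Then $\ell_t^\tau=\ip{\phi_t,U_t^{-1}\phi_t}$. Let $\mathcal F_{t-1}$ denote the past before $M_t$ is drawn. As $M_t$ is conditionally centered and $U_t\succeq U_{t-1}$,
\[
\mathbb E[Q_t\mid\mathcal F_{t-1}]\le\ip{S_{t-1},U_t^{-1}S_{t-1}}+\sigma_M^2\ell_t^\tau\le Q_{t-1}+\sigma_M^2\ell_t^\tau .
\]
Since $b_t$ is nondecreasing and satisfies \eqref{eq:test}, the process
\[
Y_0\doteq1,\qquad Y_t\doteq\frac{Q_t}{\sigma_M^2b_t}+1-\sum_{i\le t}\frac{\ell_i^\tau}{b_i}
\]
is a nonnegative supermartingale. Ville's inequality gives $\prob{\sup_tY_t\ge1/\delta}\le\delta$. Outside this event, $Q_t\le\sigma_M^2b_t/\delta$ for all $t$. With $w=V_t^{-1}\phi(x)$, \eqref{eq:op} yields
\[
|\M_t^\top\h_t(x)|^2=\ip{S_t,w}^2\le Q_t\ip{w,U_tw}=Q_t\big(\norm{\h_t(x)}_2^2+\tau^2\tilde\sigma_t^2(x)/\rho^2\big),
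\]
which proves \eqref{eq:heavy}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of $\rho^{-2}\K_T$. Its nonzero eigenvalues are those of $\Phi_T\Phi_T^*$. Define
\[
d_T\doteq\sum_i\frac{\lambda_i}{1+\lambda_i}=\operatorname{tr}(I-V_T^{-1}),\qquad
F_T\doteq\gamma_T-d_T=\sum_i\Big(\ln(1+\lambda_i)-\frac{\lambda_i}{1+\lambda_i}\Big).
\]
Each summand of $F_T$ vanishes at $\lambda_i=0$ and is strictly increasing in $\lambda_i$. A closely related quantity appears in the construction of \citet{hu}.

\begin{lemma}\label{lem:spectrum}
For the classes (M) and (A), $\gamma_T\le Cg_T$. For class (A), also $d_T\le C\ln^n(eT)$.
\end{lemma}
\begin{proof}
If every $\phi(x)$ is within $\eps$ of one subspace of dimension at most $j$, then $\sum_{i>j}\lambda_i\le T\eps^2$ by the Eckart--Young theorem. The values of $J$ polynomials of degree at most $D$ span a space of dimension at most $J(D+1)^n$.

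For (M), applying \eqref{eq:local} on a uniform partition gives $\sum_{i>j}\lambda_i\le CTj^{-2\nu/n}$. Together with $\sum_i\lambda_i\le RT$, which also covers small $j$, this yields $\lambda_j\le CTj^{-1-2\nu/n}$. Hence $\gamma_T\le\int_0^\infty\ln(1+CTu^{-1-2\nu/n})\,du\le CT^{n/(2\nu+n)}$.

For (A), the proof of Lemma~\ref{lem:approx} achieves error $T^{-1/2}$ with dimension at most $C\ln^n(eT)$. All but this many eigenvalues thus sum to at most one, and each eigenvalue is at most $RT$.
\end{proof}

The next lemma finds many weakly correlated errors for any kernel and any input sequence.

\begin{lemma}\label{lem:many}
Let $\theta\in(0,1)$, suppose that $F_T>0$, and write $\av_t\doteq\h_t(x_t)$. There is a set $\mathcal S\subset\N_T$ with $|\mathcal S|\ge\theta^2F_T/(8R)$ such that, for all $t\in\mathcal S$ and $t'\in\mathcal S\setminus\{t\}$,
\[
\norm{\av_t}_2^2\ge\frac{F_T}{2R(\gamma_T+\ln(eT))}\,s_t^2(x_t),\qquad\qquad|\av_t^\top\av_{t'}|\le\theta\norm{\av_t}_2\norm{\av_{t'}}_2 .
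\]
\end{lemma}
\begin{proof}
\emph{Total mass.} The Sherman--Morrison formula and \eqref{eq:op} give
\[
d_t-d_{t-1}=\frac{\norm{V_t^{-1}\phi_t}^2}{1-\ell_t}=\frac{\ell_t-\norm{\av_t}_2^2}{1-\ell_t}.
\]
By \eqref{eq:lev}, $F_t-F_{t-1}\le R\norm{\av_t}_2^2$, so $\sum_{t\le T}\norm{\av_t}_2^2\ge F_T/R$. Moreover, $\sum_{t\le T}s_t^2(x_t)=\sum_{t\le T}(\ell_t+1/t)\le\gamma_T+\ln(eT)$. Let $\mathcal T$ be the set of $t\le T$ that satisfy the first inequality of the lemma. The remaining times contribute at most $F_T/(2R)$, and hence
\begin{equation}\label{eq:mass}
\sum_{t\in\mathcal T}\norm{\av_t}_2^2\ge\frac{F_T}{2R}.
\end{equation}

\emph{A Bessel inequality.} Let $\mathbf e_t$ be the $t$-th unit vector and $\mathbf P_t\doteq\I_t+\rho^{-2}\K_t$. Then $\av_t=\mathbf e_t-\mathbf c_t$ with $\mathbf c_t\doteq\mathbf P_t^{-1}\mathbf e_t$. For $t\le t'\le T$, we have $\mathbf c_t^\top\mathbf P_T\mathbf c_{t'}=\mathbf c_t^\top\mathbf e_{t'}$. This equals zero if $t<t'$ and $1-\ell_t\le1$ if $t=t'$. Since $\mathbf P_T\succeq\I_T$, it follows that $\norm{\sum_tz_t\mathbf c_t}_2\le\norm{\mathbf z}_2$, and so $\norm{\sum_tz_t\av_t}_2\le2\norm{\mathbf z}_2$ for all $\mathbf z\in\R^T$. By duality,
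\begin{equation}\label{eq:bessel}
\sum_{t\le T}(\av_t^\top\mathbf v)^2\le4\norm{\mathbf v}_2^2\qquad\text{for all }\mathbf v\in\R^T .
\end{equation}

\emph{Selection.} Let $\mathcal S\subset\mathcal T$ be maximal subject to the second inequality of the lemma. For every $t\in\mathcal T$, there is $t'\in\mathcal S$ with $\theta^2\norm{\av_t}_2^2\le(\av_t^\top\av_{t'})^2/\norm{\av_{t'}}_2^2$. Summing over $t$ and using \eqref{eq:mass} and \eqref{eq:bessel} gives $\theta^2F_T/(2R)\le4|\mathcal S|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In each case, we construct an input sequence, a constant $c_1>0$, and a sequence of horizons $T\to\infty$ with the following property.
\begin{quote}
$(\ast)$ For each fixed $\theta\in(0,1)$ and all large $T$ in the sequence, there are $N\ge g_T^{1-o(1)}$ pairs $(t,x)\in\N_T\times\X$ with $\norm{\h_t(x)}_2\ge c_1s_t(x)$ whose normalized vectors $\h_t(x)/\norm{\h_t(x)}_2$ have pairwise inner products at most $\theta$.
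\end{quote}
This suffices. Given $c$ and $C'$ from the theorem, choose $\theta$ with $c<2(1-\theta)$. At the $N$ pairs, the variables $\mu_t(x)/(\sigma_M\norm{\h_t(x)}_2)$ are jointly Gaussian and standard, with correlations at most $\theta$. On the event in the theorem, their maximum is at most $y_T\doteq\sqrt{c\ln g_T}+C'/(c_1\sigma_M)$. Slepian's inequality \citep[Section~7.2]{vershynin} says that raising all correlations to $\theta$ can only increase the probability of this. The probability in the theorem is thus at most
\[
\prob{\sqrt\theta\,\xi_0+\sqrt{1-\theta}\max_{1\le i\le N}\xi_i\le y_T},
\]
where the $\xi_i$ are independent standard Gaussians. This tends to zero, since $\max_{i\le N}\xi_i/\sqrt{2\ln N}\to1$ in probability.

For (M) and (A), let the inputs run through the grids $\X_j\doteq2^{-j}\{0,\dots,2^j-1\}^n$ for $j=1,2,\dots$, one after the other. Let $T$ be the time at which $\X_j$ is completed, so that $T/2\le2^{jn}\le T$. By Lemma~\ref{lem:many}, $(\ast)$ follows once we show that
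\begin{equation}\label{eq:need}
F_T\ge g_T^{1-o(1)}\qquad\text{and}\qquad\gamma_T+\ln(eT)=O(F_T).
\end{equation}
We use the min-max principle together with $\ip{\varphi,\Phi_T\Phi_T^*\varphi}=\rho^{-2}\sum_{i\le T}\varphi(x_i)^2$.

\medskip\noindent\textbf{(M)} Let $\zeta$ be the largest power of two not exceeding $T^{-1/(2\nu+n)}$. For large $j$, $2^{-j}\le\zeta\le1/2$. Place $(2\zeta)^{-n}$ bumps $\chi((\cdot-z_l)/\zeta)$ with disjoint supports in $[0,1]^n$. Each equals one at no fewer than $(2^j\zeta)^n\ge T\zeta^n/2$ inputs. By \eqref{eq:bump}, every $\varphi$ in their span satisfies $\sum_i\varphi(x_i)^2\ge C^{-1}T\zeta^{n+2\nu}\norm{\varphi}_{\Hk}^2$. Thus $(2\zeta)^{-n}\ge2^{-n}g_T$ eigenvalues exceed a positive constant, and $F_T\ge g_T/C$. With Lemma~\ref{lem:spectrum}, this gives \eqref{eq:need}.

\medskip\noindent\textbf{(A)} Let $q$ be a power of two with $2\le q\le2^j$, and consider
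\[
\varphi(x)=e^{-\norm{x}^2/l^2}\sum_{\alpha\in\{0,\dots,q-1\}^n}a_\alpha x^\alpha .
\]
The expansion $k(x,x')=e^{-(\norm{x}^2+\norm{x'}^2)/l^2}\sum_\alpha(2/l^2)^{|\alpha|}x^\alpha x'^\alpha/\alpha!$ gives
\[
\norm{\varphi}_{\Hk}^2\le\sum_\alpha\alpha!\,(l^2/2)^{|\alpha|}a_\alpha^2\le e^{Cq\ln q}\max_\alpha a_\alpha^2 .
\]
The grid $\X_j$ splits into $(2^j/q)^n$ product grids with $q$ nodes per axis and spacing $1/q$. The univariate Lagrange polynomials of such a grid have coefficients of modulus at most $(2q)^q$. By interpolation, $\max_\alpha a_\alpha^2$ is at most $e^{Cq\ln q}$ times the sum of $\varphi^2$ over any one of these grids. Summing over the grids yields
\[
\rho^{-2}\sum_{i\le T}\varphi(x_i)^2\ge Te^{-Cq\ln q}\norm{\varphi}_{\Hk}^2 .
\]
Choose $q$ of order $\ln T/\ln\ln T$ such that $Cq\ln q\le\frac12\ln T$. Then $q^n$ eigenvalues are at least $\sqrt T$, so
\[
\gamma_T\ge\tfrac12q^n\ln T\ge\frac{\ln^{n+1}T}{C(\ln\ln T)^n}.
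\]
By Lemma~\ref{lem:spectrum}, $d_T+\ln(eT)=o(\gamma_T)$, which gives \eqref{eq:need}.

\medskip\noindent\textbf{(H)} For $j\ge j_0$, with $j_0$ large, let $\zeta_j\doteq2^{-j^2}$. Divide the cube $Q_j\doteq(2^{-j},2^{1-j})^n$ into $N_j\doteq2^{n(j^2-j-1)}$ cubes of side $2\zeta_j$ with centers $z_{j,i}$. Choose unit vectors $v_{j,1},\dots,v_{j,N_j}\in\R^{j^5}$ whose pairwise inner products have modulus at most $1/j$ and whose first $j^5$ members are the standard basis. To see that they exist, draw the remaining vectors with independent entries $\pm j^{-5/2}$. By Hoeffding's inequality, the failure probability is at most $2N_j^2e^{-j^3/2}<1$.

Define $\Xi:\X\to\bigoplus_j\R^{j^5}$ by
\[
\Xi(x)\doteq\sum_{j,i}\zeta_j^{p/2}\max\big\{0,\,1-\norm{x-z_{j,i}}_\infty/\zeta_j\big\}\,v_{j,i},
\]
where at most one term is nonzero, and let $k(x,x')\doteq\ip{\Xi(x),\Xi(x')}$. For $x\in Q_j$, the function $k(x,\cdot)$ is bounded by $\zeta_j^p$ and is $\zeta_j^{p-1}$-Lipschitz. For $x$ outside all $Q_j$, it vanishes. Hence (H) holds with $L=2$.

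In stage $j$, sample each of the first $j^5$ centers in $Q_j$ exactly $\lceil\zeta_j^{-p}\rceil$ times, and let $T$ be the end of this stage. Then $\zeta_j^{-p}\le T\le2j^6\zeta_j^{-p}$, so $N_j=g_T^{1-o(1)}$. On the $j$-th block of the feature space, $\Phi_T\Phi_T^*=\lambda I$ for some $\lambda\in[\rho^{-2},2\rho^{-2}]$. By \eqref{eq:op},
\[
\h_T(z_{j,i})^\top\h_T(z_{j,i'})=\frac{\lambda}{(1+\lambda)^2}\,\frac{\zeta_j^p}{\rho^2}\,\ip{v_{j,i},v_{j,i'}},\qquad
s_T^2(z_{j,i})\le(\rho^{-2}+1)\,\zeta_j^p .
\]
The pairs $(T,z_{j,i})$ with $i\le N_j$ therefore satisfy $(\ast)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lowerL2}}\label{app:lowerL2}

Put $q_t\doteq\min\{1,\delta\ell_t/b_t\}$. Given numbers $p_t\in[0,1]$, let the $M_t$ be independent, equal to each of $\pm\sigma_M/\sqrt{p_t}$ with probability $p_t/2$, and zero otherwise. If $p_t=0$, let $M_t=0$. This noise is of class (d).

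At $(t,x_t)$, the assumed bound equals $\sigma_M\sqrt{b_t\ell_t/\delta}$, and $\M_t^\top\h_t(x_t)$ is $\ell_tM_t$ plus a function of $M_1,\dots,M_{t-1}$. If $0<p_t<q_t$, then $\ell_t\sigma_M/\sqrt{p_t}$ exceeds the bound. Whatever the past, at least one of the two nonzero values of $M_t$ then causes a violation. Hence $1-\delta\le\prod_{t:\,p_t<q_t}(1-p_t/2)$, and
\begin{equation}\label{eq:jumps}
\sum_{t:\,p_t<q_t}p_t\le-2\ln(1-\delta)<3\delta\le1 .
\end{equation}

For independent noise, take $p_t=\theta q_t$ and let $\theta\uparrow1$. This gives $\sum_tq_t<3\delta\le1$. In particular, $q_t=\delta\ell_t/b_t$ for all $t$, and the first claim follows.

For i.i.d.\ noise, let $q_{(j)}$ be the $j$-th largest of $q_1,\dots,q_T$. If $q_{(j)}>0$, take all $p_t$ equal and let their common value increase to $q_{(j)}$. Then \eqref{eq:jumps} gives $jq_{(j)}<3\delta\le1$. Again $q_t=\delta\ell_t/b_t$ for all $t\le T$, and summing $q_{(j)}\le3\delta/j$ over $j\le T$ proves the second claim.\qed

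\end{document}
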